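\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\err}[1]{\epsilon_{\mathrm{#1}}}

\title{A Short Proof of Functional Error Bounds for\\ Scaling Limits of Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a critical point, the rescaled paths of stochastic gradient descent and stochastic gradient Langevin dynamics resemble an Ornstein--Uhlenbeck process.
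Wang, Kasprzak, Negrea, Bourguin and Huggins bounded the error of this approximation for smooth functionals of the path, using Stein's method of exchangeable pairs in infinite dimensions.
We give a short, elementary proof of their main theorem.
One linear map of norm at most two turns a Brownian motion into the Ornstein--Uhlenbeck process and turns a slightly perturbed random walk into the path of the algorithm.
Lindeberg's replacement argument then applies directly.
The proof lowers the dependence on the number of epochs from the sixth power to the second, and it works in any fixed dimension.
A separate short argument removes the logarithm from the univariate bounds, which gives the optimal rate in the step size.
\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning involve an objective $n^{-1}\sum_{i=1}^n\ell_i(\theta)$ with too many terms to differentiate at every step of an iterative method.
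Stochastic gradient algorithms use a random batch of terms instead.
Fix a step size $h>0$, a batch size $b$ and an inverse temperature $\beta\in(0,\infty]$.
Let the indices $I(k,i)$ be uniform on $\{1,\dots,n\}$ and the $\xi_k$ be standard Gaussian, all independent.
Stochastic gradient Langevin dynamics (SGLD), written in ascent form, is the recursion
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+\frac hb\sum_{i=1}^b\nabla\ell_{I(k,i)}(\theta_k)+\sqrt{\frac{2h}{\beta}}\,\xi_k .
\end{equation}
The case $\beta=\infty$ is stochastic gradient descent (SGD).
To study the fluctuations around a critical point $\theta_\star$ of the objective, one chooses scales $w,\alpha>0$ and sets
\[
Y_t:=w(\theta_{\floor{\alpha t}}-\theta_\star),\qquad t\in[0,1].
\]
For small $h$ and suitable scales, $Y$ is close in law to an Ornstein--Uhlenbeck (OU) process $Z$.
The question is how close.

\subsection{Related Work}

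Weak convergence of $Y$ to an OU process is classical \citep{KY}, and \citet{Negrea} proved a version in which the sample size grows as the step size shrinks.
\citet{Wang} made the approximation quantitative.
In one dimension, they bounded $|\E g(Y)-\E g(Z)|$ at rate $\sqrt{h\log(1/h)+\beta^{-1}}$ over the smooth functionals $g$ of \citet{Barbour}.
They linearize the recursion, resample one batch to form an exchangeable pair, and apply an abstract theorem of \citet{DK}.
Most of the work goes into the resulting covariance term, which involves products of random contraction factors.
We know of no other proof of their theorem.

Among later results, the closest is that of \citet{KW}.
For strongly convex objectives in $\R^d$ and noise with $p>2$ moments, they use strong approximation to couple SGD, after a burn-in, to a stationary OU process.
The uniform error is of order $h^{1/2-1/p}\log^{1/p}(1/h)+\sqrt h\log(1/h)$ in probability, which does not yield the rate above.
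\citet{LLZ} obtain Prokhorov rates for partial sums of the iterates with decreasing step sizes, and \citet{Haque} give Wasserstein bounds for individual iterates.

\subsection{Our Contribution}

We prove the main theorem of \citet{Wang}, in a stronger form, from Taylor's theorem and the martingale inequalities of Doob and Burkholder.
The idea is to \emph{move the mean drift into the test function before comparing any distributions}.
What remains of $Z$ is a Brownian motion.
What remains of $Y$ is a random walk with i.i.d.\ steps, plus an explicit small residual.
The randomness of the curvature enters only that residual, as a martingale.
We therefore need no Stein equation, exchangeable pair, auxiliary recursion, random product or covariance comparison.

The ingredients are known, and our contribution is to show that they suffice.
An integral transformation was used by \citet{BDM} to reduce a quantitative OU limit for the $M/M/\infty$ queue to a Brownian one.
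Splitting the update into i.i.d.\ noise, a martingale and a Taylor remainder is standard in stochastic approximation; see \citet{PJ} and \citet{KW}.
The replacement argument is due to \citet{Lindeberg}, and its use in Banach spaces is classical \citep{PR}.
Lemmas~\ref{lem:swap} and~\ref{lem:disc} together amount to the rate in Donsker's theorem found by \citet{Barbour}, and we prove both in full.

\subsection{Paper Structure}

Section~\ref{sec:approach} represents $Y$ and $Z$ through the same linear map.
Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:refine} states two refinements.
Section~\ref{sec:general} proves a bound for arbitrary tuning parameters, and Appendix~\ref{app:main} deduces the main theorem by substitution.
The refinements are proved in Appendix~\ref{app:refine} and play no part in the proof of the main theorem.

\section{Approach}\label{sec:approach}

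Except in Proposition~\ref{prop:multi}, the parameter $\theta$ is real.
We translate so that $\theta_\star=0$ and, as in \citet{Wang}, start from $\theta_0=0$.
Put
\[
\psi_i:=\nabla\ell_i(0),\qquad \sigma_i:=-\nabla^2\ell_i(0),\qquad
\Omega:=\frac1n\sum_{i=1}^n\psi_i^2,\qquad \Sigma:=\frac1n\sum_{i=1}^n\sigma_i .
\]
Let $\bar\psi_k$, $\bar\sigma_k$ and $r_k$ be the averages over the $k$th batch of $\psi_i$, $\sigma_i$ and $\nabla\ell_i(\theta_k)-\psi_i+\sigma_i\theta_k$, respectively.
Then \eqref{eq:sgld} reads
\begin{equation}\label{eq:step}
w(\theta_{k+1}-\theta_k)=\zeta_k-wh\bar\sigma_k\theta_k+whr_k,
\qquad \zeta_k:=w\bigl(h\bar\psi_k+\sqrt{2h/\beta}\,\xi_k\bigr).
\end{equation}
The $\zeta_k$ are i.i.d., and they are centered because $0$ is a critical point.
Their variance is $v:=w^2(h^2\Omega/b+2h/\beta)$.
The OU approximation is defined by
\begin{equation}\label{eq:ou}
dZ_t=-BZ_t\,dt+\sqrt{\alpha v}\,dW_t,\qquad Z_0=0,\qquad B:=\alpha h\Sigma,
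\end{equation}
where $W$ is a standard Brownian motion on $[0,\infty)$, taken independent of the algorithm.

\subsection{Test Functions and Maximal Inequalities}

Give the space $D([0,1])$ of c\`adl\`ag paths the supremum norm $\norm{\cdot}$, and give Fr\'echet derivatives the corresponding operator norms.
The class $M$ of \citet{Barbour} consists of the twice differentiable $g\colon D([0,1])\to\R$ for which
\begin{align*}
\norm{g}_M:={}&\sup_u\frac{|g(u)|}{1+\norm{u}^3}
+\sup_u\frac{\norm{Dg(u)}}{1+\norm{u}^2}
+\sup_u\frac{\norm{D^2g(u)}}{1+\norm{u}}\\
&+\sup_{u\ne u'}\frac{\norm{D^2g(u)-D^2g(u')}}{\norm{u-u'}}
\end{align*}
is finite.
For nonzero $g\in M$, write $\bar g:=g/\norm{g}_M$.
All our random paths are continuous off a fixed finite grid.
They therefore lie in a separable subspace, and measurability causes no difficulty.

We write $\norm{X}_p$ for the $L^p$ norm of $|X|$ if $X$ is a random variable, and of $\norm{X}$ if $X$ is a random path.
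We use two standard inequalities, both for $p\ge2$.
For martingale differences $d_0,\dots,d_{N-1}$, the inequality of \citet{Burkholder}, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:burk}
\Bigl\|\max_{k\le N}\Bigl|\sum_{j<k}d_j\Bigr|\Bigr\|_p
\le C_p\Bigl\|\Bigl(\sum_{j<N}d_j^2\Bigr)^{1/2}\Bigr\|_p
\le C_p\Bigl(\sum_{j<N}\norm{d_j}_p^2\Bigr)^{1/2},
\end{equation}
where $C_p$ depends only on $p$.
Doob's inequality and the Gaussian moment bound $\norm{W_1}_p\le\sqrt p$ give
\begin{equation}\label{eq:doob}
\Bigl\|\sup_{s\le t}|W_s|\Bigr\|_p\le 2\sqrt{pt}.
\end{equation}

\subsection{Comparison Processes and the Solution Map}

For $t\in[0,1]$ and $k=\floor{\alpha t}$, define a random walk, a Brownian motion and a Gaussian random walk by
\[
S_t:=\sum_{j<k}\zeta_j,\qquad U_t:=\sqrt{\alpha v}\,W_t,\qquad G_t:=U_{k/\alpha},
\]
and define the residual
\begin{equation}\label{eq:res}
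R_t:=wh\Bigl\{\sum_{j<k}(\Sigma-\bar\sigma_j)\theta_j+\sum_{j<k}r_j+(\alpha t-k)\Sigma\theta_k\Bigr\}.
\end{equation}
The \emph{solution map} is the linear operator on $D([0,1])$ given by
\[
(\Gamma u)(t):=u(t)-\int_0^tBe^{-B(t-s)}u(s)\,ds .
\]

\begin{lemma}\label{lem:rep}
If $\Sigma\ge0$, then $\norm{\Gamma u}\le2\norm{u}$ for every $u$, and
\[
Z=\Gamma U,\qquad Y=\Gamma(S+R).
\]
\end{lemma}

\begin{proof}
The norm bound holds because $\int_0^tBe^{-B(t-s)}ds\le1$.
Suppose that $x(t)+B\int_0^tx(s)\,ds=u(t)$ for all $t$.
The integrating factor $e^{Bt}$ gives $\int_0^tx(s)\,ds=\int_0^te^{-B(t-s)}u(s)\,ds$, so $x=\Gamma u$.
By \eqref{eq:ou}, this applies to $(x,u)=(Z,U)$.
It also applies to $(x,u)=(Y,S+R)$, as one sees by summing \eqref{eq:step} over the first $k=\floor{\alpha t}$ steps and adding
\[
B\int_0^tY_s\,ds=wh\Sigma\Bigl\{\sum_{j<k}\theta_j+(\alpha t-k)\theta_k\Bigr\}. \qedhere
\]
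\end{proof}

\section{Functional Error Bounds for the Ornstein--Uhlenbeck Approximation}\label{sec:main}

\subsection{Assumptions}

These are the assumptions of \citet[Section~3.1]{Wang}, except that we omit their separate bound on the second moments of the iterates.

\begin{assumption}[Curvature]\label{a:curv}
Every $\sigma_i$ is nonnegative.
\end{assumption}

\begin{assumption}[Quadratic remainder]\label{a:smooth}
There is $C_R<\infty$ such that $|\nabla\ell_i(\theta)-\psi_i+\sigma_i\theta|\le C_R\theta^2$ for all $i$ and $\theta$.
\end{assumption}

\begin{assumption}[Step size]\label{a:step}
With $L:=\max\{1,\sigma_1,\dots,\sigma_n\}$, we have $h<1/(2L)$.
\end{assumption}

\begin{assumption}[Sixth moments]\label{a:mom}
There is a constant $K_3$ such that $\norm{\theta_k}_6^2\le K_3h\tau_6^2$ for all $k$, where $\tau_q:=\norm{\bar\psi_0+\sqrt{2/(h\beta)}\,\xi_0}_q$.
\end{assumption}

\subsection{Error Bounds}

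\citet{Wang} consider two choices of the tuning parameters.
In both, $w_1,w_2,c,c_1,c_2$ denote fixed positive constants.

\paragraph{Statistical setting.}
For a batch size $b\le n$ and a number of epochs $m$ with $1\le m\le c\sqrt n$, take
\[
h=2w_1b/n,\qquad \beta=n/w_2,\qquad \alpha=mn/b,\qquad w=\sqrt n .
\]

\paragraph{Numerical setting.}
For $h\le1$ and $\beta\ge1$, take
\[
\alpha=c_1/h,\qquad w=c_2\min\{\sqrt{b/h},\sqrt\beta\}.
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:curv}--\ref{a:mom} hold and $\theta_0=Z_0=0$.
There is a constant $C$, depending only on $K_3$, an upper bound for $n^{-1}\sum_i\psi_i^6$ and the fixed constants of the setting, such that the following hold for all nonzero $g\in M$.
\begin{enumerate}
\item In the statistical setting,
\[
|\E\bar g(Y)-\E\bar g(Z)|\le C(L^2+C_R^3)\sqrt{\frac{m^2b\{\log(n/b)+m^2\}}{n}} .
\]
\item In the numerical setting,
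\[
|\E\bar g(Y)-\E\bar g(Z)|\le C(L^2+C_R^3)\sqrt{h\log(1/h)+\beta^{-1}} .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives both parts from Theorem~\ref{thm:general}.

\begin{remark}[Comparison with the original statement]
The main theorem of \citet[Section~3.2]{Wang} has $m^6$ in both places where we have $m^2$.
Its constant is $O(C_R^3+C_RL^6+L^7)$, where the implied factor also depends on the quantities listed above.
Its numerical setting carries the extra restriction $b=O(h^{-4})$.
Since $m,L\ge1$, Theorem~\ref{thm:main} implies it.
\end{remark}

\begin{remark}[Range of the parameters]
We have made three tacit conventions of that statement explicit: $b\le n$, $m\ge1$, and the step size lies in the range where the moment assumption applies.
Any fixed positive lower bound on $m$ would serve, but one is needed.
Indeed, take $\nabla\ell_i(\theta)=-\theta$, $b=1$ and $m=1/n$.
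Then $Y_{1/2}=0$, so $g(u)=u(1/2)^2$ has an error of order $1/n$, which exceeds both versions of the bound for large $n$.
\end{remark}

\section{Refinements of the Error Bounds}\label{sec:refine}

\subsection{The Optimal Rate in the Step Size}

The logarithms in Theorem~\ref{thm:main} come only from the uniform distance between $U$ and $G$.
For smooth functionals they can be avoided.

\begin{proposition}\label{prop:nolog}
The bounds of Theorem~\ref{thm:main} can be replaced by $C(L^2+C_R^3)\,m^2\sqrt{b/n}$ in the statistical setting and by $C(L^2+C_R^3)\sqrt{h+\beta^{-1}}$ in the numerical setting.
\end{proposition}

\begin{example}[The order $\sqrt h$ is attained]
Let $n=3$ and $\nabla\ell_i(\theta)=\psi_i-\theta$ with $(\psi_1,\psi_2,\psi_3)=(2,-1,-1)$.
Take the numerical setting with $b=c_1=c_2=1$, $\beta=\infty$ and $1/h\in\{3,4,\dots\}$.
Then $\theta_k=h\sum_{j<k}(1-h)^{k-1-j}\bar\psi_j$.
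By \eqref{eq:burk}, $\norm{\theta_k}_q^2\le C_q^2h\tau_q^2$ for $q\ge2$, so the assumptions hold uniformly in $h$.
The functional $g(u)=u(1)^3$ lies in $M$ and has $\E g(Z)=0$.
Since $(1-h)^{1/h}\ge1/4$,
\[
\E g(Y)=2h^{3/2}\sum_{j<1/h}(1-h)^{3j}\ge\sqrt h/32 .
\]
\end{example}

\subsection{The Multivariate Setting}

\citet{Wang} left the case $\theta\in\R^d$ open because the matrices $I-h\bar\sigma_k$ need not commute.
Our proof never multiplies them.

\begin{proposition}\label{prop:multi}
Let $\theta\in\R^d$.
Read $|\cdot|$ as the Euclidean norm and $v$ as the covariance matrix of $\zeta_0$.
Read Assumption~\ref{a:curv} as saying that the symmetric matrices $\sigma_i$ are positive semidefinite, and define $L$ using their operator norms.
Then Theorems~\ref{thm:main} and~\ref{thm:general} hold with constants that also depend on $d$.
\end{proposition}

\section{A Functional Bound for Arbitrary Tuning Parameters}\label{sec:general}

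In this section $h,b,\beta,\alpha,w$ are arbitrary, only Assumptions~\ref{a:curv} and~\ref{a:smooth} are in force, and $\lesssim$ hides an absolute constant.
Set $N:=\floor{\alpha}$ and
\[
\nu:=\norm{\zeta_0}_6=wh\tau_6,\qquad
\kappa:=\max_{k\le N}\norm{\theta_k}_6,\qquad
\delta:=wh\bigl(\sqrt\alpha\,L\kappa+\alpha C_R\kappa^2\bigr).
\]
Since $v\le\nu^2$, inequalities \eqref{eq:burk} and \eqref{eq:doob} give
\begin{equation}\label{eq:size}
\norm{S}_3+\norm{U}_3\lesssim\sqrt\alpha\,\nu .
\end{equation}

\subsection{Decomposition of the Error}

Let $f:=\frac18\,\bar g\circ\Gamma$.
The map $\Gamma$ is linear with norm at most $2$, so composing with it multiplies each of the four terms of $\norm{\cdot}_M$ by at most $2^3$.
Thus $\norm{f}_M\le1$.
By Lemma~\ref{lem:rep},
\begin{equation}\label{eq:decomp}
|\E\bar g(Y)-\E\bar g(Z)|=8\,|\E f(S+R)-\E f(U)|\le8(\err{res}+\err{swap}+\err{disc}),
\end{equation}
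where
\begin{gather*}
\err{res}:=|\E f(S+R)-\E f(S)|,\qquad
\err{swap}:=|\E f(S)-\E f(G)|,\\
\err{disc}:=|\E f(G)-\E f(U)|.
\end{gather*}
For the first and third terms we use the usual consequence of the mean value theorem and H\"older's inequality \citep[as in][]{DK}: for random paths $X$ and $\Delta$,
\begin{equation}\label{eq:mvt}
|\E f(X+\Delta)-\E f(X)|\le\norm{\Delta}_3\bigl\{1+(\norm{X}_3+\norm{\Delta}_3)^2\bigr\}.
\end{equation}

\subsection{Bounding the Three Error Terms}

\begin{lemma}\label{lem:res}
$\err{res}\lesssim(1+\alpha\nu^2)\delta+\delta^3$.
\end{lemma}

\begin{proof}
We bound the $L^3$ norm of the supremum of each term in braces in \eqref{eq:res}.
The $j$th batch is independent of the past and $\E\bar\sigma_j=\Sigma$, so the first term is a martingale.
Its increments are at most $L|\theta_j|$ in absolute value, so by \eqref{eq:burk} it contributes $\lesssim\sqrt\alpha\,L\kappa$.
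The second term contributes at most $\alpha C_R\kappa^2$, since $|r_j|\le C_R\theta_j^2$.
The third is at most $L(\sum_{k=1}^N\theta_k^2)^{1/2}$, so by Minkowski's inequality it contributes at most $\sqrt\alpha\,L\kappa$.
Hence $\norm{R}_3\lesssim\delta$.
Now apply \eqref{eq:mvt} and \eqref{eq:size}.
\end{proof}

\begin{lemma}\label{lem:swap}
$\err{swap}\lesssim\alpha\nu^3$.
\end{lemma}

\begin{proof}
Let $e_j(t):=\mathbf 1\{\alpha t\ge j+1\}$ and $\gamma_j:=\sqrt{\alpha v}\,(W_{(j+1)/\alpha}-W_{j/\alpha})$.
The $\gamma_j$ are independent centered Gaussians of variance $v$, and $S=\sum_{j<N}\zeta_je_j$ and $G=\sum_{j<N}\gamma_je_j$.
With $H_j:=\sum_{i<j}\zeta_ie_i+\sum_{j<i<N}\gamma_ie_i$, we have the telescoping sum
\[
f(S)-f(G)=\sum_{j<N}\bigl\{f(H_j+\zeta_je_j)-f(H_j+\gamma_je_j)\bigr\}.
\]
Since $D^2f$ is $1$-Lipschitz and $\norm{e_j}\le1$, Taylor's theorem gives, for real $x$,
\[
\bigl|f(H_j+xe_j)-f(H_j)-xDf(H_j)[e_j]-\tfrac12x^2D^2f(H_j)[e_j,e_j]\bigr|\le\tfrac16|x|^3 .
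\]
The variables $\zeta_j$ and $\gamma_j$ are independent of $H_j$ and have the same first two moments.
Their Taylor polynomials therefore have the same expectation, and
$\err{swap}\le\frac N6(\E|\zeta_0|^3+\E|\gamma_0|^3)\lesssim\alpha\nu^3$.
\end{proof}

\begin{lemma}\label{lem:disc}
$\err{disc}\lesssim(1+\alpha\nu^2)\,\nu\sqrt{\log(2+\alpha)}$.
\end{lemma}

\begin{proof}
The norm $\norm{U-G}$ is at most the maximum of $N+1$ variables, each distributed as $\sqrt{\alpha v}\sup_{s\le1/\alpha}|W_s|$.
Bounding the maximum of their $p$th powers by the sum and using \eqref{eq:doob}, we get
\begin{equation}\label{eq:osc}
\norm{U-G}_p\le2(1+\alpha)^{1/p}\sqrt{pv},\qquad p\ge2 .
\end{equation}
The choice $p=3+\log(1+\alpha)$ gives $\norm{U-G}_3\lesssim\nu\sqrt{\log(2+\alpha)}$.
Apply \eqref{eq:mvt} with $X=U$ and $\Delta=G-U$, using $\norm{\Delta}\le2\norm{U}$ and \eqref{eq:size} inside the braces.
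\end{proof}

\subsection{Final Bound}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{a:curv} and~\ref{a:smooth}, if $\theta_0=Z_0=0$, then for all nonzero $g\in M$,
\[
|\E\bar g(Y)-\E\bar g(Z)|\lesssim(1+\alpha\nu^2)\bigl\{\delta+\nu\sqrt{\log(2+\alpha)}\bigr\}+\delta^3 .
\]
\end{theorem}

\begin{proof}
Insert Lemmas~\ref{lem:res}--\ref{lem:disc} into \eqref{eq:decomp}, and note that $\alpha\nu^3\le(1+\alpha\nu^2)\nu$.
\end{proof}

This takes the place of the longer general bound from which \citet{Wang} deduce their main theorem.
The two are expressed in different quantities, and we do not compare them term by term.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Here $\lesssim$ hides a constant with the dependence allowed in Theorem~\ref{thm:main}.
Put $T:=\alpha h$ and $\rho:=(h/b+\beta^{-1})^{1/2}$.
In the statistical setting, $T=2w_1m$ and $\rho^2=(2w_1+w_2)/n$.
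In the numerical setting, $T=c_1$, $\rho^2\le2$ and $w^2\rho^2\le2c_2^2$.
So in both settings
\[
w\rho\lesssim1,\qquad T\rho\lesssim1,\qquad 1\lesssim T .
\]
Applying \eqref{eq:burk} to the batch average gives $\norm{\bar\psi_0}_6\lesssim b^{-1/2}$, and hence $\sqrt h\,\tau_6\lesssim\rho$.
Assumption~\ref{a:mom} then gives $\kappa\lesssim\rho$.
Therefore
\[
\nu\lesssim\sqrt h,\qquad 1+\alpha\nu^2\lesssim T,\qquad \delta\lesssim L\sqrt{Th}+C_RT\rho .
\]
Since $Lh\le1$ and $T\rho\lesssim1$, we also have $\delta^3\lesssim L^2T^{3/2}\sqrt h+C_R^3T\rho$.
Each of $1$, $L$ and $C_R$ is at most $L^2+C_R^3$, so Theorem~\ref{thm:general} yields
\begin{equation}\label{eq:both}
|\E\bar g(Y)-\E\bar g(Z)|\lesssim(L^2+C_R^3)\Bigl\{T^2(\sqrt h+\rho)+T\sqrt{h\log(2+\alpha)}\Bigr\}.
\end{equation}

\paragraph{Statistical setting.}
Here $T\lesssim m$, $\sqrt h+\rho\lesssim\sqrt{b/n}$, and $\log(2+\alpha)\le\log(3m)+\log(n/b)\lesssim m^2+\log(n/b)$.
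Substituting into \eqref{eq:both} proves part~1.

\paragraph{Numerical setting.}
Here $T=c_1$ and $\rho^2\le h+\beta^{-1}$.
Since $h<1/2$, both $1$ and $\log(2+c_1/h)$ are $\lesssim\log(1/h)$.
Substituting into \eqref{eq:both} proves part~2. \qed

\section{Proofs of the Results from Section~\ref{sec:refine}}\label{app:refine}

\subsection{Proof of Proposition~\ref{prop:nolog}}

It suffices to show that $\err{disc}\lesssim(1+\alpha\nu^2)\nu$, since this removes the logarithm from Theorem~\ref{thm:general} and from \eqref{eq:both}.
For $\alpha<1$ this is Lemma~\ref{lem:disc}, so let $\alpha\ge1$.

The segment from $G$ to $U$ lies in the ball of radius $\norm{U}$ about $0$.
Taylor's theorem, the Cauchy--Schwarz inequality and \eqref{eq:osc} with $p=4$ give
\[
\bigl|\E\{f(U)-f(G)-Df(G)[U-G]\}\bigr|\le(1+\norm{U}_2)\norm{U-G}_4^2\lesssim(1+\sqrt\alpha\,\nu)\sqrt\alpha\,\nu^2 .
\]
For the linear term, let $\phi_j(t):=(\alpha t-j)\mathbf 1\{\floor{\alpha t}=j\}$ for $0\le j\le N$.
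The path $U-G-\sum_j\gamma_j\phi_j$ consists of the Brownian bridges between grid points.
It is symmetric in law and independent of $G$, so it contributes nothing to $\E Df(G)[U-G]$.
Let $\varepsilon_0,\dots,\varepsilon_N$ be independent uniform signs, independent of $W$.
Gaussian integration by parts in each $\gamma_j$ (note that $e_N=0$) gives
\begin{align*}
\E Df(G)[U-G]&=\sum_j\E\{\gamma_jDf(G)[\phi_j]\}
=v\sum_j\E D^2f(G)[e_j,\phi_j]\\
&=v\,\E D^2f(G)\Bigl[\sum_j\varepsilon_je_j,\ \sum_j\varepsilon_j\phi_j\Bigr].
\end{align*}
The $\phi_j$ have disjoint supports, so $\norm{\sum_j\varepsilon_j\phi_j}\le1$.
By \eqref{eq:burk}, $\E\norm{\sum_j\varepsilon_je_j}\lesssim\sqrt\alpha$.
Since $\norm{D^2f(G)}\le1+\norm{U}$, the linear term is also $\lesssim(1+\sqrt\alpha\,\nu)\sqrt\alpha\,\nu^2$ in absolute value.
Finally, $(1+\sqrt\alpha\,\nu)\sqrt\alpha\,\nu^2\le2(1+\alpha\nu^2)\nu$. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}

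In an orthonormal eigenbasis of $\Sigma$, the operator $\Gamma$ acts on each coordinate as a scalar solution map with nonnegative drift coefficient.
Hence $\norm{\Gamma u}\le2\sqrt d\,\norm{u}$, and \eqref{eq:decomp} holds with $8$ replaced by $(2\sqrt d)^3$, both there and in the definition of $f$.
The identities in Lemma~\ref{lem:rep} have the same proof.

We have $\operatorname{tr}v\le\nu^2$, and the matrices $\Sigma$ and $\Sigma-\bar\sigma_j$ have operator norm at most $L$.
Applying \eqref{eq:burk} and \eqref{eq:doob} to each coordinate therefore gives \eqref{eq:size} and Lemmas~\ref{lem:res} and~\ref{lem:disc}, with constants depending on $d$.
In Lemma~\ref{lem:swap}, expand $x\mapsto f(H_j+xe_j)$ for $x\in\R^d$.
The remainder is still at most $|x|^3/6$.
The expected Taylor polynomials agree because $\zeta_j$ and $\gamma_j$ have the same mean and covariance matrix.
Appendix~\ref{app:main} is unchanged. \qed

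\end{document}
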